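# A watershed proof of the Connection Lemma and of the Connectedness Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Mascarenhas's Connection Lemma, a Mountain Pass Lemma for continuous functions on complete metric spaces under a Palais-Smale condition. Its analytic part consists of one application of Ekeland's principle and one local deformation. It needs no deformation theorem and no minimization over paths. We then prove his Connectedness Alternative under its original hypotheses: a $C^1$ program in Banach spaces, bounded below on a nonempty connected feasible region, which satisfies Robinson's constraint qualification and the Palais-Smale condition.

## 1. Introduction

Consider the nonlinear programming problem

$$\begin{aligned} &\min f(x)\\ \text{subject to}\ \ &x\in C \ \text{ and }\ g(x)\in G. \end{aligned}\tag{1.1}$$

Mascarenhas [13] related the uniqueness of its local minimizers to the topology of the sets

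$$f_{<c}=\{x\in F: f(x)<c\}\qquad\text{and}\qquad f_{\le c}=\{x\in F: f(x)\le c\},$$

where $F$ is the feasible region or, more generally, a complete metric space on which $f$ is continuous. His basic result is the Connection Lemma [13, Lemma 4.3]. It says that, under a Palais-Smale condition, a disconnected level set can become connected only through a Connection Point or a Bridge. His main conclusion about (1.1) is the Connectedness Alternative [13, Theorem 3.4], which lists the obstructions to uniqueness. We prove both results, as theorems 3.1 and 2.1 below.

There are two standard approaches to Mountain Pass Lemmas under a Palais-Smale condition. Ambrosetti & Rabinowitz [1] deform whole level sets, and Corvellec, Degiovanni & Marzocchi [5] do so in metric spaces by gluing and iterating local deformations. The proof in [13], which is the only proof of the Connection Lemma we know, quotes the deformation theorem of [5] and then passes through a topological Palais-Smale condition and five lemmas. Shi [17] and Ghoussoub & Preiss [8] apply instead Ekeland's principle in a space of paths. This also requires gluing local descent directions, and the streamlined version by Bonanno & Livrea [2] still uses a pseudo-gradient lemma.

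Closer to our point of view are Katriel's theorem for locally compact spaces [11], recently applied to invex functions by Thoma, Shen & He [18], and the level set methods of Lewis & Pang [12]. In our setting, however, $F$ need not be locally compact or locally connected.

Our proof of the Connection Lemma glues nothing. Given two valleys, we consider their basins and call the remaining set the watershed. If the watershed is not empty, Ekeland's principle selects an almost lowest point on it. If the slope at this point were large, a single local deformation would push off the watershed every descending path that starts nearby. All these paths would then lead to the same valley, and the point would belong to a basin. The pattern is borrowed from Huet's proof [10] of Newman's lemma on confluence [15], with Ekeland's principle in place of well-founded induction.

The two steps that lead from there to problem (1.1) also become shorter. For the constraints we solve the linearized problem only approximately. This removes Borwein's regularity theorem [3], Michael's selection theorem and the semicontinuity lemma used in [13]. For connected level sets, a classical argument with finite chains replaces [13, Lemmas 6.14–6.18].

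No result of [13] is assumed. The Connection Lemma uses Ekeland's principle and Zorn's lemma. The rest uses Baire's theorem, partitions of unity, and the fact that the nonempty closed subsets of a compact metric space form a compact space under the Hausdorff distance. We do not revisit the local tests for Connection Points in [13], or its extensions to non-metrizable spaces.

Section 2 states the result for Banach spaces, section 3 presents the Connection Lemma, and section 4 covers connected level sets. All proofs are in section 5.

## 2. Uniqueness of local minimizers in Banach spaces

The terminology comes from [13]. A *partition* of a set writes it as the union of two disjoint nonempty sets, and it is *open* or *closed* when both sets are. The empty set counts as connected. We write $\mathbb B_\delta(x)$ for a closed ball and omit the center when it is $0$.

**Definition 2.1** *Let $F$ be a metric space and $f:F\to\mathbb R$ a continuous function.*

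- *A point $x$ is a **Connection Point** if $x\in\overline A_1\cap\overline A_2$ for some open partition $f_{<f(x)}=A_1\cup A_2$.*
- *Given an open partition $f_{<c}=A_1\cup A_2$ with $\overline A_1\cap\overline A_2=\emptyset$, the set $B=f_{\le c}-(\overline A_1\cup\overline A_2)$ is a **Bridge** if $\overline A_1\cup\overline B_1$ meets $\overline A_2\cup\overline B_2$ whenever $B=B_1\cup B_2$.*
- *A **Plateau** at level $c$ is a connected set $P\subset f^{-1}(c)$ of local minimizers whose closure has at least two points. It is a **Terrace** if $\overline P$ meets $\overline{f_{<c}}$.* □

**Definition 2.2** *The function $f$ satisfies the **Connectedness Alternative** if it has a global minimizer $z$ and at least one of the following holds:*

(i) *There is no local minimizer other than $z$.*

(ii) *There is a Connection Point.*

(iii) *There is a Bridge.*

(iv) *All sets $f_{<c}$ and $f_{\le c}$ are connected, and there is a local minimizer $w\ne z$. Every such $w$ with $f(w)>f(z)$ lies in a Terrace, and if some such $w$ has $f(w)=f(z)$ then $f^{-1}(f(z))$ is a Plateau.* □

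Whenever we discuss problem (1.1), $X$ and $Y$ are Banach spaces, $C\subset X$ and $G\subset Y$ are closed and convex, $f:X\to\mathbb R$ and $g:X\to Y$ have continuous Fréchet derivatives, and $F=C\cap g^{-1}(G)$. Robinson's constraint qualification at $x\in F$ is

$$g(x)\in\operatorname{core}\big(G-g'(x)(C-x)\big),\tag{2.1}$$

where $y\in\operatorname{core}A$ means that, for each $\eta\in Y$, we have $y+t\eta\in A$ for all small $t\ge0$.

Clarke's tangent cone $T_C(x)$ consists of the $d$ such that $\operatorname{dist}(v+td,C)=o(t)$ as $t\downarrow0$ and $v\to x$ in $C$. The *constrained derivative* is

$$\operatorname{cd}f(x)=\sup\{-f'(x)d:\ \|d\|\le1,\ d\in T_C(x),\ g'(x)d\in T_G(g(x))\}.\tag{2.2}$$

The problem satisfies the *Palais-Smale condition at level $c$* if every sequence in $F$ with $f(x_n)\to c$ and $\operatorname{cd}f(x_n)\to0$ has a convergent subsequence.

**Theorem 2.1** *Suppose that the feasible region $F$ of (1.1) is nonempty and connected and that $f$ is bounded below on $F$. If (2.1) holds at every point of $F$ and the Palais-Smale condition holds at every level, then the restriction $f_F$ of $f$ to $F$ satisfies the Connectedness Alternative.* □

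*Remark.* Definition 3.3 of [13] is printed with $\|d\|=1$. We follow its equation (6.66), which has $\|d\|\le1$, as its Lemma 3.1 requires. The theorem needs this reading. For example, minimize $y$ subject to $y\ge e^{-s}\pm e^s\sin s$. When $s\to+\infty$ with $y$ bounded, the supremum over unit vectors tends to $-1$ at the corners and to $1$ elsewhere. The condition with unit vectors therefore holds, but there is no global minimizer.

The constraint qualification enters only through the next lemma.

**Lemma 2.1** *Suppose that $C=X$ and that (2.1) holds at $x_0\in F$, and let $e(x)=\operatorname{dist}(g(x),G)$. There exist a constant $\kappa$ and a continuous map $R$ from a neighborhood of $x_0$ in $X$ into $F$ such that $\|R(x)-x\|\le\kappa\,e(x)$.* □

## 3. Watersheds and the Connection Lemma in complete metric spaces

In metric spaces the role of the derivative is played by the weak slope of Degiovanni & Marzocchi [6] and Katriel [11].

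**Definition 3.1** *Let $F$ be a metric space and $f:F\to\mathbb R$ a continuous function. The **weak slope** $|df|(x)$ is the supremum of the $\sigma\ge0$ for which there exist $\delta>0$ and a continuous $\varphi:\mathbb B_\delta(x)\times[0,\delta]\to F$ with*

$$\operatorname{dist}(\varphi(v,t),v)\le t\qquad\text{and}\qquad f(\varphi(v,t))\le f(v)-\sigma t.\tag{3.1}$$

*The **Metric Palais-Smale condition** holds at level $b$ if every sequence with $f(x_n)\to b$ and $|df|(x_n)\to0$ has a convergent subsequence.* □

**Theorem 3.1 (Connection Lemma)** *Let $F$ be a complete metric space, $f:F\to\mathbb R$ a continuous function and $a<c\le+\infty$. Suppose that $f_{<a}$ is disconnected, $f_{<c}$ is connected, and the Metric Palais-Smale condition holds at every level in $[a,c)$. Then $f^{-1}([a,c))$ contains a Connection Point or a Bridge.* □

The new ingredient concerns the order that underlies Ekeland's principle. For a real function $u$ on a metric space, write

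$$y\preceq v\quad\Longleftrightarrow\quad u(y)+2\operatorname{dist}(y,v)\le u(v).$$

This relation is reflexive and transitive. We call $V$ a *lower set* if $y\preceq v\in V$ implies $y\in V$.

**Lemma 3.1 (Watershed Lemma)** *Let $Z$ be a complete metric space and $u:Z\to[0,+\infty)$ a continuous function. If $V_1$ and $V_2$ are disjoint open lower sets and $|du|>2$ outside $V_1\cup V_2$, then $Z$ is the union of disjoint open sets $W_1\supset V_1$ and $W_2\supset V_2$.* □

An explicit choice of $V_1$ and $V_2$ gives the extension of partitions for which [13] invokes the deformation theorem.

**Lemma 3.2** *Let $F$ be a complete metric space and let $f:F\to\mathbb R$ be continuous and satisfy the Metric Palais-Smale condition at level $b$. If $f_{\le b}=U_1\cup U_2$ is a closed partition then, for every $b'>b$ close enough to $b$, there is an open partition $f_{<b'}=A_1\cup A_2$ with $U_i\subset A_i$.* □

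The last lemma of this section links the metric theory to problem (1.1).

**Lemma 3.3** *If problem (1.1) satisfies (2.1) at $x_0\in F$ then $|df_F|(x_0)\ge\operatorname{cd}f(x_0)$.* □

## 4. Connected level sets

When all sets $f_{<c}$ are connected, we must place each non-global local minimizer in a Terrace. For this we use a form of the classical boundary bumping theorem (see [14]), whose proof we include.

**Lemma 4.1** *Let $L$ be a connected metric space and $E\subset L$ a nonempty closed set. If $L-E$ has compact closure, then the closure of each component of $L-E$ meets $E$.* □

Together with section 3, it yields the metric form of theorem 2.1.

**Theorem 4.1** *Let $F$ be a nonempty, connected and complete metric space. If $f:F\to\mathbb R$ is continuous, is bounded below and satisfies the Metric Palais-Smale condition at every level, then $f$ satisfies the Connectedness Alternative.* □

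The two theorems in the introduction of [13] are contained in the following consequence.

**Corollary 4.1** *Let $f$ be a continuous function on a nonempty metric space $F$. If all sets $f_{\le c}$ are compact and all local minimizers are strict, then these statements are equivalent:*

(a) *$f$ has exactly one local minimizer.*

(b) *All sets $f_{<c}$ are connected.*

(c) *$F$ is connected and $f$ has no Connection Point.* □

## 5. Proofs

Within each subsection the theorem comes before the lemmas. The Connection Lemma depends only on lemmas 3.1 and 3.2. We use Ekeland's principle [7] in this form:

> If $S$ is a nonempty complete metric space, $u:S\to\mathbb R$ is continuous and bounded below and $\varepsilon>0$, then some $x\in S$ satisfies $u(x)\le\inf u+\varepsilon$ and $u(y)+\varepsilon\operatorname{dist}(y,x)\ge u(x)$ for all $y\in S$.

### 5.1 Proofs for section 2

**Proof of theorem 2.1.** The set $F$ is closed in $X$, hence complete. By lemma 3.3 we have $0\le\operatorname{cd}f\le|df_F|$ on $F$. Thus $f_F$ satisfies the Metric Palais-Smale condition at every level, and theorem 4.1 applies. □

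**Proof of lemma 2.1.** We combine the Baire argument behind Robinson's open mapping theorem [16], Browder's use of partitions of unity [4] and the Ljusternik-Graves iteration [9].

Translate so that $x_0=0$ and $g(0)=0\in G$, and let $D=g'(0)$. By (2.1), every $y\in Y$ has a positive multiple of the form $k-Dw$ with $k\in G$. Scaling it down, we see that the convex set $G-D\mathbb B_1$ is absorbing. By Baire's theorem its closure contains a ball $\mathbb B_{2r}$ with $r>0$.

Let $\lambda(x)=2e(x)/r$. Since $g$ is $C^1$ and $\lambda(x)\to0$ as $x\to0$, there is an open ball $N=\{\|x\|<\rho\}$ on which

$$\|g(x)\|\le r/3\qquad\text{and}\qquad\|g(x+w)-g(x)-Dw\|\le r\|w\|/8\ \ \text{ for }\|w\|\le\lambda(x).\tag{5.1}$$

On $N$ we have $e(x)\le\|g(x)\|\le r/3$, and so $\lambda(x)<1$.

Fix $x\in N-F$, write $\lambda=\lambda(x)>0$, and choose $k\in G$ with $\|g(x)-k\|\le2e(x)=\lambda r$. Then $\|k\|\le r$, so $z=k+(g(x)-k)/\lambda$ lies in $\mathbb B_{2r}$. Hence $\operatorname{dist}(z+Dp,G)<r/8$ for some $p\in\mathbb B_1$. Since $g(x)+\lambda Dp=(1-\lambda)k+\lambda(z+Dp)$ and $G$ is convex,

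$$\operatorname{dist}\big(g(x)+\lambda(x)Dp,\ G\big)<e(x)/4.\tag{5.2}$$

For fixed $p$, the points $x\in N-F$ that satisfy (5.2) form an open set $O_p$. For fixed $x$, the vectors $p$ that satisfy it form a convex set. Take a locally finite partition of unity $\{\theta_p\}$ subordinate to the cover $\{O_p:p\in\mathbb B_1\}$ of $N-F$. Then $q(x)=\sum_p\theta_p(x)\,p\in\mathbb B_1$ is continuous, and (5.2) holds with $p=q(x)$.

Define $Q(x)=x+\lambda(x)q(x)$ on $N-F$ and $Q(x)=x$ on $N\cap F$. By (5.1) and (5.2) we have $e(Q(x))\le e(x)/4+e(x)/4$. Thus

$$\|Q(x)-x\|\le\lambda(x)\qquad\text{and}\qquad\lambda(Q(x))\le\lambda(x)/2.$$

It follows that $Q$ is continuous on $N$ and maps the neighborhood $\{\|x\|+2\lambda(x)<\rho\}$ of $0$ into itself. On this neighborhood $\|Q^{n+1}(x)-Q^n(x)\|\le2^{-n}\lambda(x)$, so the iterates converge uniformly to a continuous map $R$. It satisfies $e(R(x))=0$ and $\|R(x)-x\|\le2\lambda(x)=4e(x)/r$. □

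### 5.2 Proofs for section 3

**Proof of theorem 3.1.** We use Zorn's lemma as in [13, Lemma 6.7], but we do not need to keep the closures disjoint along chains. Consider the triples $(b,A_1,A_2)$ in which $b\in[a,c]$ and $f_{<b}=A_1\cup A_2$ is an open partition. Order them by $\le$ in the first entry and by inclusion in the other two. There is a triple with $b=a$, and a nonempty chain has an upper bound given by the supremum and the two unions.

Let $(b,A_1,A_2)$ be maximal. Then $b<c$, because $f_{<c}$ is connected. A point of $\overline A_1\cap\overline A_2$ lies in $f_{\le b}$ but in neither of the disjoint open sets $A_i$, so it is a Connection Point at level $b$.

Suppose then that $\overline A_1\cap\overline A_2=\emptyset$, and let $B=f_{\le b}-(\overline A_1\cup\overline A_2)\subset f^{-1}(b)$. If $B$ were not a Bridge, some decomposition $B=B_1\cup B_2$ would give a closed partition of $f_{\le b}$ into the sets $\overline A_i\cup\overline B_i$. Lemma 3.2 would then give a larger triple. Therefore $B$ is a Bridge. □

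**Proof of lemma 3.1.** Say that $v$ *drains to* $V_i$ if there is a continuous path from $v$ to a point of $V_i$ within the set $\{y:y\preceq v\}$. Let $W_1$ be the interior of the set of points that drain to $V_1$ but not to $V_2$, and define $W_2$ symmetrically. These sets are open and disjoint, and $V_i\subset W_i$ because $V_1$ and $V_2$ are disjoint open lower sets.

Suppose that the closed set $S=Z-(W_1\cup W_2)$ is not empty. Ekeland's principle gives $x\in S$ with

$$u(y)+\operatorname{dist}(y,x)\ge u(x)\qquad\text{for all }y\in S.\tag{5.3}$$

Since $x\notin V_1\cup V_2$, there exist $\delta$ and $\varphi$ that satisfy (3.1) for $u$ at $x$ with $\sigma=2$. In particular, $\varphi(y,0)=y$ and $\varphi(y,t)\preceq y$. Let $\tau(y)=\max\{0,\delta-\operatorname{dist}(y,x)\}$ and define

$$T(y)=\varphi(y,\tau(y))\ \text{ for }y\in\mathbb B_\delta(x),\qquad T(y)=y\ \text{ otherwise.}$$

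The map $T:Z\to Z$ is continuous and $T(y)\preceq y$. If $y\preceq v$ then

$$\begin{aligned}u(T(y))+\operatorname{dist}(T(y),x)&\le u(y)+\operatorname{dist}(y,x)-\tau(y)\\&\le u(y)+2\operatorname{dist}(y,x)-\delta\\&\le u(v)+2\operatorname{dist}(v,x)-\delta.\end{aligned}$$

The last expression is less than $u(x)$ for all $v$ in an open neighborhood $N\subset\mathbb B_\delta(x)$ of $x$. By (5.3),

$$v\in N\ \text{ and }\ y\preceq v\quad\Longrightarrow\quad T(y)\in W_1\cup W_2.\tag{5.4}$$

Taking $y=v=x$, we may assume by symmetry that $T(x)\in W_1$. Shrink $N$ so that $T(N)\subset W_1$, and let $v\in N$.

The point $v$ drains to $V_1$: follow $t\mapsto\varphi(v,t)$ from $v$ to $T(v)$, and continue along a path by which $T(v)$ drains to $V_1$.

The point $v$ does not drain to $V_2$. If it did, along a path $\gamma$, then $T\circ\gamma$ would lie in $W_1\cup W_2$ by (5.4). This path would start in $W_1$ and, since $V_2$ is a lower set, end in $V_2\subset W_2$. That contradicts the connectedness of an interval.

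Hence $N\subset W_1$, which contradicts $x\in S$. □

**Proof of lemma 3.2.** The function $h(x)=\operatorname{dist}(x,U_2)-\operatorname{dist}(x,U_1)$ is $2$-Lipschitz, positive on $U_1$ and negative on $U_2$. There exists $\varepsilon>0$ such that

$$b<f(x)\le b+\varepsilon^2\ \text{ and }\ |h(x)|\le\varepsilon\quad\Longrightarrow\quad|df|(x)>2\varepsilon.\tag{5.5}$$

Otherwise, by the Metric Palais-Smale condition, counterexamples for $\varepsilon=1/n$ would accumulate at a point with $f=b$ and $h=0$, and there is no such point.

On the complete space $Z=f_{\le b+\varepsilon^2}$ define

$$u=\max\{f-b,0\}/\varepsilon,\qquad V_1=\{u<h\},\qquad V_2=\{u<-h\}.$$

The sets $V_i$ are disjoint and open in $Z$, and $U_i\subset V_i$. They are lower sets because $h$ is $2$-Lipschitz.

If $x\in Z-(V_1\cup V_2)$ then $f(x)>b$ and $|h(x)|\le u(x)\le\varepsilon$. By (5.5), there is a deformation (3.1) for $f$ at $x$ with $\sigma>2\varepsilon$. Reduce $\delta$ so that $f>b$ on $\mathbb B_{2\delta}(x)$. The deformation then keeps points of $Z$ in $Z$ and decreases $u$ by at least $\sigma t/\varepsilon$. Hence $|du|(x)>2$.

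Lemma 3.1 now gives $W_1$ and $W_2$. For $b<b'\le b+\varepsilon^2$, the sets $A_i=W_i\cap f_{<b'}$ are open in $F$ and form the required partition. □

**Proof of lemma 3.3.** We first reduce to the case $C=X$ by replacing $g$ with $x\mapsto(x,g(x))$ and $G$ with $C\times G$. This changes neither $F$ nor the directions allowed in (2.2). To see that it preserves (2.1), write $D=g'(x_0)$ and take $(\xi,\eta)\in X\times Y$. For small $t\ge0$ there exist $x\in C$ and $k\in G$ with $g(x_0)+t(\eta-D\xi)=k-D(x-x_0)$. Then $w=x-x_0-t\xi$ satisfies

$$(x_0,g(x_0))+t(\xi,\eta)=(x,k)-(w,Dw),$$

as required.

Assume now that $C=X$, and let $e$ and $R$ be as in lemma 2.1. Take $d$ with $\|d\|<1$ and $g'(x_0)d\in T_G(g(x_0))$. As $t\downarrow0$ and $v\to x_0$ in $F$,

$$e(v+td)\le\operatorname{dist}\big(g(v)+t\,g'(x_0)d,\ G\big)+o(t)=o(t).$$

The continuous map $\varphi(v,t)=R(v+td)\in F$ therefore satisfies $\varphi(v,0)=v$ and

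$$\varphi(v,t)=v+td+o(t),\qquad f(\varphi(v,t))=f(v)+t\,f'(x_0)d+o(t).$$

Thus, for each $\sigma<-f'(x_0)d$, the inequalities (3.1) hold once $\delta$ is small. This gives $|df_F|(x_0)\ge-f'(x_0)d$, and the supremum of the right-hand side over these $d$ is $\operatorname{cd}f(x_0)$. □

### 5.3 Proofs for section 4

**Proof of theorem 4.1.** Ekeland's principle with $\varepsilon=1/n$ gives points $x_n$ with $f(x_n)\to\inf f$. Comparing its inequality with (3.1) at $v=x_n$ shows that $|df|(x_n)\le1/n$. A subsequence therefore converges to a global minimizer $z$.

If some $f_{<a}$ is disconnected, theorem 3.1 with $c=+\infty$ gives (ii) or (iii). Suppose then that all sets $f_{<c}$ are connected and that (i) fails. By lemma 3.2 all sets $f_{\le c}$ are connected too. Let $w\ne z$ be any local minimizer and let $c=f(w)$.

If $c=f(z)$ then $f^{-1}(c)=f_{\le c}$ is a connected set of minimizers that contains $w$ and $z$, so it is a Plateau.

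If $c>f(z)$ then $E=\overline{f_{<c}}$ is not empty, and $M=f_{\le c}-E$ is exactly the set of local minimizers at level $c$. The weak slope vanishes at local minimizers, so $\overline M$ is compact by the Metric Palais-Smale condition. By lemma 4.1 with $L=f_{\le c}$, the closure of the component $P$ of $w$ in $M$ contains a point of $E$. It also contains $w\notin E$. Hence $P$ is a Terrace, and (iv) holds. □

**Proof of corollary 4.1.** If $f_{<c}=A_1\cup A_2$ is an open partition, then $f$ attains its minimum over the compact set $\overline A_i$ at a point of $\overline A_i\cap f_{<c}=A_i$. This gives two local minimizers, so (a) implies (b). Statement (b) excludes Connection Points by definition and makes $F$ an increasing union of connected sets, so it implies (c).

Assume (c). The metric $\operatorname{dist}(x,y)+|f(x)-f(y)|$ defines the same topology on $F$. Since the sets $f_{\le c}$ are compact, this metric is complete and all hypotheses of theorem 4.1 hold. It remains to exclude (iii) and (iv).

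A strict local minimizer at level $c$ is isolated in $f_{\le c}$. Hence there are no Plateaus, and (iv) fails. Now let $A_1$, $A_2$ and $B$ be as in the definition of a Bridge, and let $h=\operatorname{dist}(\cdot,A_2)-\operatorname{dist}(\cdot,A_1)$. The zeros of $h$ in $f_{\le c}$ lie in $B$, so they are local minimizers and are isolated in $f_{\le c}$. The disjoint sets

$$U_1=f_{\le c}\cap\{h\ge0\}\supset\overline A_1\qquad\text{and}\qquad U_2=f_{\le c}\cap\{h<0\}\supset\overline A_2$$

are therefore closed, and the sets $B_i=B\cap U_i$ show that $B$ is not a Bridge. Thus (i) holds. □

**Proof of lemma 4.1.** Let $P$ be a component of $L-E$. Fix $w\in P$ and $0<r<\operatorname{dist}(w,E)$. The set $K=\{x\in L:\operatorname{dist}(x,E)\ge r\}$ is a compact subset of $L-E$.

The points that can be reached from $w$ by a finite chain with steps shorter than $1/n$ form an open and closed set, which must be $L$. Take such a chain from $w$ to $E$, and let $K_n$ consist of its points before it first leaves $K$. Then $w\in K_n\subset K$ and $\operatorname{dist}(K_n,E)<r+1/n$. A subsequence of the $K_n$ converges in the Hausdorff distance to a compact set $H\subset K$ with $w\in H$ and $\operatorname{dist}(H,E)\le r$.

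The set $H$ is connected. Indeed, the two parts of a closed partition of $H$ would be at a distance $3\eta>0$. For large $n$ in the subsequence, $K_n$ would lie in the union of their $\eta$-neighborhoods and meet both. The chain would then have a step of length at least $\eta>1/n$.

It follows that $H\subset P$, and so $\operatorname{dist}(P,E)\le r$. Since $r$ is arbitrarily small and $\overline P$ is compact, $\overline P$ meets $E$. □
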